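# A Short Proof of the Convergence of Min-Max Langevin Dynamics and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Mitra, Wang, and Wibisono (2025) showed that the finite-particle min-max Langevin algorithm approaches the equilibrium of an entropy-regularized zero-sum game with a smooth, strongly convex-strongly concave payoff, up to an explicit bias in Wasserstein distance and in KL divergence. We give a short proof that treats discrete and continuous time together. One differential inequality controls a synchronous coupling with the stationary mean-field process. An exponentially weighted interpolation of the coupled processes then gives the KL bound, without differentiating any density. Every constant is matched or improved, and the iteration complexity drops from $\tilde O(d\kappa^4/\varepsilon)$ to $\tilde O(d\kappa^3/\varepsilon)$, where $\kappa$ is the condition number. We also deduce their mean-field theorem from Wasserstein contraction.

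## 1. Introduction

Adversarial learning and robust optimization lead to zero-sum games in which each player picks a probability distribution over a continuous set of actions. When the payoff is regularized by entropy, gradient descent-ascent in the Wasserstein metric becomes a pair of coupled Langevin equations. To run these equations one has to replace distributions by particles and discretize time, and both steps create a bias.

Cai, Mitra, Wang, and Wibisono (2025), cited below as CMWW, quantified this bias for strongly convex-strongly concave payoffs. Their main guarantee is their Theorem 6, for the discrete-time algorithm. Their Theorems 4 and 3 are its continuous-time and mean-field counterparts.

The two particle theorems are proved separately and rest on twelve lemmas. The KL bounds require a Fokker–Planck equation with a conditional drift, an entropy dissipation formula, a log-Sobolev inequality, drift estimates under non-stationary laws, and two nested recursions. Yet the Wasserstein bounds come from a plain synchronous coupling, which suggests a question:

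> *Can the KL guarantees be read directly from the coupling, with no loss in the constants?*

They can. The coupled processes share their noise, so their difference is absolutely continuous in time. Sliding from one process to the other therefore changes only the drift, and Girsanov's theorem bounds the KL cost of that change.

**Related work.** Wang and Chizat (2024) asked whether the mean-field dynamics converges, and Conger et al. (2024) settled the strongly convex-strongly concave case. The idea of applying Girsanov's theorem to an auxiliary process that meets a given process at a fixed time is due to Arnaudon, Thalmaier, and Wang (2006). The works closest in method to this one are Altschuler and Chewi (2024), who develop that idea for discretizations, and Huang (2023), who passes from Wasserstein to KL bounds for particle systems. Appendix A gives a fuller attribution.

### 1.1 Problem Setting

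Fix $V:\mathbb R^d\times\mathbb R^d\to\mathbb R$ and $\tau>0$, and let $H$ denote differential entropy. The game is
$$
\min_{\rho^X}\max_{\rho^Y}\ \mathcal F_\tau(\rho^X,\rho^Y),\qquad
\mathcal F_\tau(\rho^X,\rho^Y)=\mathbb E_{\rho^X\otimes\rho^Y}[V]-\tau H(\rho^X)+\tau H(\rho^Y),
$$
over laws with finite second moment and entropy. The duality gap of $\rho=\rho^X\otimes\rho^Y$ is
$$
\mathsf{DG}(\rho)=\sup_\mu\mathcal F_\tau(\rho^X,\mu)-\inf_\mu\mathcal F_\tau(\mu,\rho^Y),
$$
and $\rho$ is an *equilibrium* if the gap is zero. Write $F=(F^X,F^Y)=(-\nabla_xV,\nabla_yV)$. Throughout, $B$ is a standard Brownian motion of the appropriate dimension, independent of all initial conditions.

**(1) The mean-field dynamics.** The process $Z_t=(X_t,Y_t)\sim\mu_t$ in $\mathbb R^{2d}$ solves
$$
dZ_t=\Big(\int F^X(X_t,y)\,\mu_t^Y(dy),\ \int F^Y(x,Y_t)\,\mu_t^X(dx)\Big)dt+\sqrt{2\tau}\,dB_t. \tag{1}
$$

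> **Main Result 1:** The Fisher information and duality gap bounds in Theorem 3 of CMWW follow from Wasserstein contraction (Theorem 3 below).

**(2) The particle dynamics and algorithm.** For $\mathbf z=(x^i,y^i)_{i=1}^N\in\mathbb R^{2dN}$, let $b(\mathbf z)$ have $i$-th block
$$
b^i(\mathbf z)=\Big(\frac1N\sum_{j=1}^NF^X(x^i,y^j),\ \frac1N\sum_{j=1}^NF^Y(x^j,y^i)\Big).
$$
Put $\underline t=\eta\lfloor t/\eta\rfloor$ if $\eta>0$, and $\underline t=t$ if $\eta=0$. Define $\mathbf Z_t\sim\rho_t$ by
$$
d\mathbf Z_t=b(\mathbf Z_{\underline t})\,dt+\sqrt{2\tau}\,dB_t. \tag{2}
$$
For $\eta=0$ this is the finite-particle dynamics. For $\eta>0$, the points $\mathbf z_k=\mathbf Z_{k\eta}$ are the iterates of the algorithm $\mathbf z_{k+1}=\mathbf z_k+\eta b(\mathbf z_k)+\sqrt{2\tau\eta}\,\zeta_k$, with independent standard Gaussians $\zeta_k$.

> **Main Result 2:** A single estimate for (2) contains Theorems 4 and 6 of CMWW, and reduces their KL bias by a factor of the condition number (Theorem 4 and Corollary 7 below).

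**Organization:** Section 2 fixes notation and states the standard facts used. Section 3 concerns the equilibrium, Section 4 the mean-field dynamics, and Section 5 the particle systems. Section 6 closes with a discussion. The proofs are in the appendix, and that of the main theorem occupies Appendices D.1–D.3.

## 2. Preliminaries

### 2.1 Notation and Definitions

Let $\mathcal P_2(\mathbb R^D)$ be the space of laws with finite second moment. It is complete under the Wasserstein distance $W_2$. The Euclidean norm is $|\cdot|$, and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$ is the norm of a random vector in $\mathcal L^2$. We use
$$
\mathsf{KL}(\rho\,\|\,\nu)=\mathbb E_\rho\Big[\log\frac\rho\nu\Big],\qquad
\mathsf{FI}(\rho\,\|\,\nu)=\mathbb E_\rho\Big[\Big|\nabla\log\frac\rho\nu\Big|^2\Big].
$$
Both are $+\infty$ if $\rho\not\ll\nu$, and the second is also $+\infty$ if $\rho/\nu$ has no weak gradient.

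The *Langevin diffusion for $\nu$* is $dZ_t=\tau\nabla\log\nu(Z_t)\,dt+\sqrt{2\tau}\,dB_t$. All targets below satisfy, for constants $0<\alpha\le L$,
$$
\alpha I\preceq-\tau\nabla^2\log\nu\preceq LI. \tag{3}
$$
Such a $\nu$ is the unique invariant law of its diffusion, and the stationary diffusion is reversible.

The KL part of the main theorem uses two classical facts.

- **(F1) Girsanov's entropy bound** (Föllmer, 1985; Lehec, 2013, Proposition 1). Let $B$ be a Brownian motion for some filtration, and let $v$ be progressively measurable with $\int_0^T\|v_t\|^2dt<\infty$. Then the law of $(B_t+\int_0^tv_s\,ds)_{t\le T}$ has KL divergence at most $\frac12\int_0^T\|v_t\|^2dt$ from Wiener measure $\mathbb W$.
- **(F2) Displacement convexity** (McCann, 1997; Ambrosio et al., 2008, Section 9.4). Let $\nu$ satisfy (3), and let $(\xi_0,\xi_1)$ be an optimal $W_2$ coupling of $\nu$ and $\rho\in\mathcal P_2$. Then for $\theta\in[0,1]$,
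$$\mathsf{KL}\big(\mathrm{Law}((1-\theta)\xi_0+\theta\xi_1)\,\|\,\nu\big)\le\theta\,\mathsf{KL}(\rho\,\|\,\nu).$$

Two further facts about a fixed $\nu$ satisfying (3) are needed only outside the main theorem.

- **(F3) Log-Sobolev inequality** (Bakry and Émery, 1985). For all $\rho$, $\mathsf{KL}(\rho\,\|\,\nu)\le\frac\tau{2\alpha}\mathsf{FI}(\rho\,\|\,\nu)$.
- **(F4) Initial speed of a Langevin diffusion.** Let $\rho P_h$ be the law at time $h$ of the Langevin diffusion for $\nu$ started from $\rho\in\mathcal P_2$. Then
$$\lim_{h\downarrow0}h^{-1}W_2(\rho P_h,\rho)=\tau\sqrt{\mathsf{FI}(\rho\,\|\,\nu)}\in[0,\infty].$$
This is the equality of speed and slope (Muratori and Savaré, 2020, Theorem 3.5) for the gradient flow of $\tau\mathsf{KL}(\cdot\,\|\,\nu)$. That flow and its slope are identified in Ambrosio et al. (2008, Sections 10.4 and 11.2).

### 2.2 Assumptions

The following hypothesis is in force in every statement.

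**Assumption 1.** $V$ is $C^2$, with $\nabla^2_{xx}V\succeq\alpha I$, $\nabla^2_{yy}V\preceq-\alpha I$, and $\|\nabla^2V\|_{\mathrm{op}}\le L$ everywhere, where $0<\alpha\le L$. Set $\kappa=L/\alpha$.

CMWW impose the same bounds and ask that $V$ be $C^4$. The Jacobian of $F$ has norm at most $L$ and symmetric part $\mathrm{diag}(-\nabla^2_{xx}V,\nabla^2_{yy}V)$. Hence
$$
\langle F(z)-F(z'),z-z'\rangle\le-\alpha|z-z'|^2,\qquad |F(z)-F(z')|\le L|z-z'|. \tag{4}
$$
Since $F$ is Lipschitz, (1) is well posed (Sznitman, 1991). It defines a semigroup $S_t\mu_0=\mu_t$ on $\mathcal P_2(\mathbb R^{2d})$ that preserves product laws.

## 3. Properties of the Drift and the Equilibrium Distribution

The mean-field drift and the particle drift are instances of one operator. For a probability space $(\Omega,P)$, define $A$ on $\mathcal L^2(\Omega;\mathbb R^{2d})$ by
$$
A(X,Y)(\omega)=\Big(\int F^X(X(\omega),Y(\omega'))\,P(d\omega'),\ \int F^Y(X(\omega'),Y(\omega))\,P(d\omega')\Big).
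$$
The drift in (1) is $A(Z_t)$. For the uniform law on $\Omega=\{1,\dots,N\}$, the operator $A$ is $b$.

**Lemma 1.** *The operator $A$ satisfies both inequalities (4) in $\mathcal L^2$. In particular, $b$ satisfies them in $\mathbb R^{2dN}$.*

The *best response* to $\rho\in\mathcal P_2(\mathbb R^{2d})$ is the product law
$$
\Phi(\rho)(x,y)\propto\exp\Big(-\tfrac1\tau\mathbb E_{\rho^Y}[V(x,Y)]+\tfrac1\tau\mathbb E_{\rho^X}[V(X,y)]\Big).
$$
It satisfies (3), and
$$
A(Z)=\tau\nabla\log\Phi(\rho)(Z)\quad\text{whenever }Z\sim\rho. \tag{5}
$$
The next lemma collects known properties. Appendix B proves both lemmas.

**Lemma 2.**

1. *$W_2(S_t\mu,S_t\mu')\le e^{-\alpha t}W_2(\mu,\mu')$ for all $\mu,\mu'\in\mathcal P_2(\mathbb R^{2d})$.*
2. *$\Phi$ has a unique fixed point $\bar\nu=\bar\nu^X\otimes\bar\nu^Y$.*
3. *For product laws, $\mathsf{DG}(\rho)=\tau\mathsf{KL}(\rho\,\|\,\Phi(\rho))\ge\tau\mathsf{KL}(\rho\,\|\,\bar\nu)$. Thus $\bar\nu$ is the unique equilibrium.*

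## 4. Analysis of the Mean-Field Dynamics

Along a semigroup that contracts at rate $\alpha$, the speed of each trajectory decays at rate $\alpha$. For (1), the speed is $\tau$ times the square root of the Fisher information relative to the best response. Appendix C uses this to prove the following.

**Theorem 3.** *Let $\mu_0\in\mathcal P_2(\mathbb R^{2d})$ and $\mu_t=S_t\mu_0$. For all $t\ge0$,*
$$
\mathsf{FI}(\mu_t\,\|\,\Phi(\mu_t))\le e^{-2\alpha t}\,\mathsf{FI}(\mu_0\,\|\,\Phi(\mu_0)).
$$
*If $\mu_0$ is a product law, then also*
$$
\mathsf{DG}(\mu_t)=\tau\mathsf{KL}(\mu_t\,\|\,\Phi(\mu_t))\le e^{-2\alpha t}\,\frac{\tau^2}{2\alpha}\,\mathsf{FI}(\mu_0\,\|\,\Phi(\mu_0)).
$$

## 5. Analysis of the Finite-Particle Dynamics and Algorithm

### 5.1 Biased Convergence to the Stationary Mean-Field Distribution

Set
$$
\pi=\bar\nu^{\otimes N},\qquad \sigma^2=\mathbb E_{\bar\nu}|Z-\mathbb E_{\bar\nu}Z|^2,\qquad \delta=L\big(\sigma+2\sqrt{\tau\eta dN}\big).
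$$

**Theorem 4 (Main theorem).** *Let $0\le\eta\le\alpha/(64L^2)$, and let $\mathbf Z_t\sim\rho_t$ solve (2) from $\rho_0\in\mathcal P_2(\mathbb R^{2dN})$. For all $T\ge0$,*
$$
\begin{aligned}
W_2(\rho_T,\pi)^2&\le e^{-\frac32\alpha T}\,W_2(\rho_0,\pi)^2+\frac{2\delta^2}{\alpha^2},\\
\mathsf{KL}(\rho_T\,\|\,\pi)&\le e^{-LT}\,\mathsf{KL}(\rho_0\,\|\,\pi)+e^{-\alpha T}\,\frac{2L^2}{\alpha\tau}\,W_2(\rho_0,\pi)^2+\frac{4L\delta^2}{\alpha^2\tau}.
\end{aligned}
$$

To recover Theorem 4 of CMWW, take $\eta=0$. To recover their Theorem 6, take $T=k\eta$ and use $\delta^2\le2L^2(\sigma^2+4\tau\eta dN)$. The range of step sizes is the same, and $e^{-LT}\le e^{-\alpha T}$. The remaining terms compare as follows.

| | Bias in $W_2^2$ | Coefficient of $e^{-\alpha T}W_2(\rho_0,\pi)^2$ in KL | Bias in KL |
|---|---|---|---|
| CMWW, Theorem 4 | $2\kappa^2\sigma^2$ | $2L^2/(\alpha\tau)$ | $4\kappa^4\frac\alpha\tau\sigma^2$ |
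| Here, $\eta=0$ | $2\kappa^2\sigma^2$ | $2L^2/(\alpha\tau)$ | $4\kappa^3\frac\alpha\tau\sigma^2$ |
| CMWW, Theorem 6 | $8\kappa^2(\sigma^2+64\tau\eta dN)$ | $9L^2/(\alpha\tau)$ | $45\kappa^4\frac\alpha\tau(\sigma^2+55\tau\eta dN)$ |
| Here, $\eta>0$ | $4\kappa^2(\sigma^2+4\tau\eta dN)$ | $2L^2/(\alpha\tau)$ | $8\kappa^3\frac\alpha\tau(\sigma^2+4\tau\eta dN)$ |

The proof uses one coupling. Put $\bar b=\tau\nabla\log\pi$, which is $L$-Lipschitz because $\pi$ satisfies (3). Let
$$
d\bar{\mathbf Z}_t=\bar b(\bar{\mathbf Z}_t)\,dt+\sqrt{2\tau}\,dB_t, \tag{6}
$$
where $B$ is the Brownian motion in (2) and $(\bar{\mathbf Z}_0,\mathbf Z_0)$ is an optimal coupling of $\pi$ and $\rho_0$. Then $\bar{\mathbf Z}_t\sim\pi$ for all $t$. The difference $\Delta_t=\mathbf Z_t-\bar{\mathbf Z}_t$ is absolutely continuous, with
$$
\dot\Delta_t=b(\mathbf Z_{\underline t})-\bar b(\bar{\mathbf Z}_t).
$$
Write $w_t=\|\Delta_t\|$. The first lemma bounds the size and velocity of this difference.

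**Lemma 5.** *In the setting of Theorem 4, for all $t\ge0$,*
$$
\|\dot\Delta_t\|\le\tfrac{64}{63}(Lw_t+\delta),\qquad w_t^2\le e^{-\frac32\alpha t}w_0^2+\frac{2\delta^2}{\alpha^2}.
$$

The second converts size and velocity into KL divergence.

**Lemma 6.** *For all $T\ge0$,*
$$
\mathsf{KL}(\rho_T\,\|\,\pi)\le e^{-LT}\,\mathsf{KL}(\rho_0\,\|\,\pi)+\frac1{4\tau}\int_0^Te^{-2L(T-t)}\big(\|\dot\Delta_t\|+2Lw_t\big)^2dt.
$$

Theorem 4 results from inserting Lemma 5 into Lemma 6; see Appendices D.1–D.3.

### 5.2 Biased Convergence of the Average Particle

Let $\rho_t^{\mathrm{avg}}$ be the law of a uniformly chosen block $(X_t^i,Y_t^i)$ of $\mathbf Z_t$, and let $z^*$ be the unique zero of $F$. The following is proved in Appendix D.4.

**Corollary 7.** *In the setting of Theorem 4, $\mathsf{KL}(\rho_t^{\mathrm{avg}}\,\|\,\bar\nu)\le\frac1N\mathsf{KL}(\rho_t\,\|\,\pi)$. Suppose further that $\rho_0=\mathcal N(m,\frac\tau LI)^{\otimes N}$ with $|m-z^*|^2\le\kappa^2\tau d/\alpha$. Then $\mathsf{KL}(\rho_{k\eta}^{\mathrm{avg}}\,\|\,\bar\nu)\le\varepsilon$ whenever*
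$$
N\ge\frac{48d\kappa^3}{\varepsilon},\qquad 0<\alpha\eta\le\frac{\varepsilon}{96d\kappa^3},\qquad k\ge\frac1{\alpha\eta}\log\frac{171d\kappa^4}{\varepsilon}.
$$

The initialization and parameters in Corollary 8 of CMWW satisfy these conditions. For $\varepsilon\le1$, the choice $\alpha\eta=\varepsilon/(96d\kappa^3)$ is allowed in Theorem 4 and gives $\tilde O(d\kappa^3/\varepsilon)$ iterations.

## 6. Discussion

Two features shorten the argument. First, both the particle error and the time-step error are evaluated along the stationary process, whose particles are independent. Second, the KL bound needs only second moments of the coupling, so no regularity of $\rho_t$ enters.

The factor $\kappa$ is gained because the weight in Lemma 6 forgets errors after a time of order $1/L$, whereas entropy dissipation accumulates them over a time of order $1/\alpha$. We do not claim that $\kappa^3$ is optimal.

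## Appendix A. Additional Related Work

**The coupling.** Synchronous coupling with a mean-field or stationary process is classical (Sznitman, 1991; Durmus and Moulines, 2019). CMWW use the coupling (6) for their Wasserstein bounds. The strong monotonicity of $-b$ and the variance computation in Appendix D.1 also appear there, as Lemmas 12 and 14, and are reproved here. The monotonicity half of Lemma 1 is a form of Proposition 1.5 of Conger et al. (2025).

Our proof has no counterpart of Lemma 15 of CMWW, which compares $b$ and $\bar b$ under an arbitrary law. The proof of that lemma drops cross terms that are conditionally independent given the particles but need not be conditionally centered. Theorem 4 confirms their final bounds independently of that step.

**From coupling to KL divergence.** Lemma 6 is an instance of the shifted Girsanov method of Arnaudon et al. (2006). Altschuler and Chewi (2024) obtain general discretization bounds from optimized shifts and one-step regularity and cross-regularity estimates. Huang (2023) combines a finite-time entropy-cost inequality with a uniform Wasserstein bound.

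In both works the coefficient of the initial Wasserstein distance blows up as the elapsed time tends to zero, so their statements do not directly give those of CMWW. The step specific to Lemma 6 is to start the auxiliary process partway along the Wasserstein geodesic from $\pi$ to $\rho_0$. This permits a pure exponential weight and covers all times at once.

**The mean-field dynamics.** Contraction and decay of the dissipation are due to Conger et al. (2024), and Lemma 2(3) is contained in Lemmas 1 and 2 of CMWW. Deducing decay of speed from contraction is a classical device (Brézis, 1973). See Conger, Hoffmann, and Savaré (2026) for a metric theory of dissipative evolutions. Outside the convex-concave setting, Seo et al. (2026) and Wang and Chizat (2026) prove local convergence, and Mourrat and Pillaud-Vivien (2026) show that global convergence can fail.

## Appendix B. Proofs for the Drift and the Equilibrium Distribution

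### B.1 Proof of Lemma 1 (Properties of the Drift)

The map $J(X,Y)(\omega,\omega')=(X(\omega),Y(\omega'))$ is a linear isometry from $\mathcal L^2(P)$ into $\mathcal L^2(P\otimes P)$. Its adjoint integrates the first component over $\omega'$ and the second over $\omega$. Thus $A=J^*\circ F\circ J$, with $F$ acting pointwise. By (4), $A$ is $L$-Lipschitz and
$$
\langle A(Z)-A(Z'),Z-Z'\rangle=\langle F(JZ)-F(JZ'),JZ-JZ'\rangle\le-\alpha\|Z-Z'\|^2.
$$
On $\{1,\dots,N\}$ the $\mathcal L^2$ norm is a multiple of the Euclidean norm, which gives the claim for $b$. ∎

### B.2 Proof of Lemma 2 (Contraction and Equilibrium)

**(1)** Run two solutions of (1) with the same noise from an optimal coupling. Their difference has derivative $A(Z_t)-A(Z_t')$. Lemma 1 gives $\frac d{dt}\|Z_t-Z_t'\|^2\le-2\alpha\|Z_t-Z_t'\|^2$, and the contraction follows.

**(2)** By Banach's theorem, $S_1$ has a unique fixed point $\bar\nu$. Each $S_t\bar\nu$ is also fixed by $S_1$, so $\bar\nu$ is the unique stationary law of (1). By (5), a law $\mu$ is stationary for (1) exactly when it is invariant for the Langevin diffusion for $\Phi(\mu)$. This happens exactly when $\mu=\Phi(\mu)$.

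**(3)** Up to additive constants, $\mathcal F_\tau(\cdot,\rho^Y)$ equals $\tau\mathsf{KL}(\cdot\,\|\,\Phi(\rho)^X)$ and $\mathcal F_\tau(\rho^X,\cdot)$ equals $-\tau\mathsf{KL}(\cdot\,\|\,\Phi(\rho)^Y)$. Adding and subtracting $\mathcal F_\tau(\rho^X,\rho^Y)$ in the definition of the gap gives $\mathsf{DG}(\rho)=\tau\mathsf{KL}(\rho\,\|\,\Phi(\rho))$. The same two identities at $\bar\nu$ give
$$
\mathsf{DG}(\rho)\ge\mathcal F_\tau(\rho^X,\bar\nu^Y)-\mathcal F_\tau(\bar\nu^X,\rho^Y)=\tau\mathsf{KL}(\rho\,\|\,\bar\nu).
$$
If $H(\rho)=-\infty$, the gap and both divergences are $+\infty$. ∎

## Appendix C. Proof of Theorem 3 (Convergence of the Mean-Field Dynamics)

Fix $\mu\in\mathcal P_2(\mathbb R^{2d})$. Let $Z$ solve (1), and let $Z'$ be the Langevin diffusion for the fixed target $\Phi(\mu)$. Use the same noise and the same starting point $Z_0=Z_0'\sim\mu$. Their drifts are $\mathcal L^2$-continuous in time and agree at time $0$ by (5). Hence $\|Z_h-Z_h'\|=o(h)$, and (F4) gives
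$$
\lim_{h\downarrow0}h^{-1}W_2(S_h\mu,\mu)=\tau\sqrt{\mathsf{FI}(\mu\,\|\,\Phi(\mu))}.
$$
By the semigroup property and Lemma 2(1),
$$
W_2(S_h\mu_t,\mu_t)=W_2(S_tS_h\mu_0,S_t\mu_0)\le e^{-\alpha t}\,W_2(S_h\mu_0,\mu_0).
$$
Dividing by $h$ and letting $h\downarrow0$ proves the first claim. The second follows from Lemma 2(3) and (F3). ∎

## Appendix D. Proofs for the Finite-Particle Dynamics and Algorithm

All drifts are Lipschitz, so the second moments below are bounded on bounded time intervals.

### D.1 Proof of Lemma 5 (Size and Velocity of the Coupling)

Decompose
$$
\dot\Delta_t=\big[b(\bar{\mathbf Z}_{\underline t}+\Delta_{\underline t})-b(\bar{\mathbf Z}_{\underline t})\big]+r_t,\qquad r_t=b(\bar{\mathbf Z}_{\underline t})-\bar b(\bar{\mathbf Z}_t). \tag{7}
$$
The residual $r_t$ involves only the stationary process.

**(1) The residual satisfies $\|r_t\|\le\delta$.** Since $\bar\nu=\Phi(\bar\nu)$, the $x^i$-component of $\bar b$ is $\mathbb E[F^X(x^i,Y)]$ with $Y\sim\bar\nu^Y$. Under $\pi$, conditionally on $x^i$, the $x^i$-component of $b-\bar b$ is therefore an average of $N$ independent centered vectors. Each has variance at most
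$$
\mathbb E|F^X(x^i,Y)-F^X(x^i,\mathbb EY)|^2\le L^2\,\mathbb E|Y-\mathbb EY|^2.
$$
The $y^i$-components are symmetric. Summing over $i$ gives $\|(b-\bar b)(\bar{\mathbf Z}_t)\|\le L\sigma$.

Next, for $u\ge s$, put $D_u=\bar{\mathbf Z}_u-\bar{\mathbf Z}_s$. By reversibility, the pair $(\bar{\mathbf Z}_s,\bar{\mathbf Z}_u)$ is exchangeable. Together with the concavity of $\log\pi$, this gives
$$
2\,\mathbb E\langle D_u,\bar b(\bar{\mathbf Z}_u)\rangle=\mathbb E\langle D_u,\bar b(\bar{\mathbf Z}_u)-\bar b(\bar{\mathbf Z}_s)\rangle\le0.
$$
Itô's formula in dimension $2dN$ then yields $\|D_u\|^2\le4\tau dN(u-s)$. As $b$ is $L$-Lipschitz,
$$
\|r_t\|\le L\|\bar{\mathbf Z}_t-\bar{\mathbf Z}_{\underline t}\|+\|(b-\bar b)(\bar{\mathbf Z}_t)\|\le\delta.
$$

**(2) Velocity.** Fix $t$ and let $M=Lw_{\underline t}+\delta$. By (7), $\|\dot\Delta_s\|\le M$ for $s\in[\underline t,t]$, so $\|\Delta_t-\Delta_{\underline t}\|\le\eta M$. Hence $M\le Lw_t+\delta+L\eta M$. Since $L\eta\le\frac1{64\kappa}\le\frac1{64}$, we obtain
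$$
\|\dot\Delta_t\|\le M\le\tfrac{64}{63}(Lw_t+\delta),\qquad L\eta M\le\tfrac1{63}(\alpha w_t+\delta).
$$

**(3) Size.** Replacing $\Delta_{\underline t}$ by $\Delta_t$ changes the bracket in (7) by at most $L\eta M$ in $\mathcal L^2$. Apply the monotonicity in Lemma 1 to the new bracket. For almost every $t$,
$$
\begin{aligned}
\frac d{dt}w_t^2=2\,\mathbb E\langle\Delta_t,\dot\Delta_t\rangle
&\le-2\alpha w_t^2+2w_t(L\eta M+\delta)\\
&\le-\big(2-\tfrac2{63}\big)\alpha w_t^2+2\cdot\tfrac{64}{63}\,w_t\delta
\ \le\ -\tfrac32\alpha w_t^2+\frac{3\delta^2}\alpha.
\end{aligned}
$$
The last step is Young's inequality together with $\frac2{63}+\frac13(\frac{64}{63})^2<\frac12$. Grönwall's inequality finishes the proof. ∎

### D.2 Proof of Lemma 6 (From the Coupling to KL Divergence)

For $0\le t\le T$, define
$$
\theta_t=e^{-L(T-t)},\qquad U_t=\bar{\mathbf Z}_t+\theta_t\Delta_t.
$$
At the final time, $U_T=\mathbf Z_T$. At the initial time, (F2) gives
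$$
\mathsf{KL}(\mathrm{Law}(U_0)\,\|\,\pi)\le e^{-LT}\,\mathsf{KL}(\rho_0\,\|\,\pi). \tag{8}
$$
In between, $dU_t=(\bar b(U_t)+u_t)\,dt+\sqrt{2\tau}\,dB_t$, where
$$
u_t=\theta_t\dot\Delta_t+L\theta_t\Delta_t+\bar b(\bar{\mathbf Z}_t)-\bar b(U_t),\qquad
\|u_t\|\le\theta_t\big(\|\dot\Delta_t\|+2Lw_t\big). \tag{9}
$$
The process $u$ is progressively measurable for the filtration generated by $(\bar{\mathbf Z}_0,\mathbf Z_0)$ and $B$.

Thus $U$ solves (6) driven by the path $\tilde B_t=B_t+(2\tau)^{-1/2}\int_0^tu_s\,ds$. Since $\bar b$ is Lipschitz and the noise is additive, the solution of (6) at time $T$ is a continuous function of the starting point and the driving path. This function maps $(U_0,\tilde B)$ to $\mathbf Z_T$. By stationarity, it pushes $\pi\otimes\mathbb W$ forward to $\pi$.

Apply data processing, then the chain rule and (F1) conditionally on $U_0$:
$$
\mathsf{KL}(\rho_T\,\|\,\pi)\le\mathsf{KL}\big(\mathrm{Law}(U_0,\tilde B)\,\|\,\pi\otimes\mathbb W\big)
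\le\mathsf{KL}(\mathrm{Law}(U_0)\,\|\,\pi)+\frac1{4\tau}\int_0^T\|u_t\|^2dt.
$$
Substituting (8) and (9) proves the lemma. ∎

### D.3 Proof of Theorem 4 (Biased Convergence of the Particle Systems)

The Wasserstein bound follows from Lemma 5, because $w_0=W_2(\rho_0,\pi)$ and $w_T\ge W_2(\rho_T,\pi)$.

For the KL bound, Lemma 5 and the inequality $(3p+q)^2\le12p^2+4q^2$ give
$$
\big(\|\dot\Delta_t\|+2Lw_t\big)^2\le\big(\tfrac{64}{63}\big)^2(3Lw_t+\delta)^2\le13L^2w_t^2+6\delta^2\le13L^2e^{-\frac32\alpha t}w_0^2+32\kappa^2\delta^2.
$$
We have $\int_0^Te^{-2L(T-t)}dt\le\frac1{2L}$. Using $L\ge\alpha$ and $p-p^2\le\frac14$, we also have
$$
\int_0^Te^{-2L(T-t)}e^{-\frac32\alpha t}\,dt\le\frac{2e^{-\alpha T}}\alpha\big(e^{-\alpha T/2}-e^{-\alpha T}\big)\le\frac{e^{-\alpha T}}{2\alpha}.
$$
Lemma 6 now gives
$$
\mathsf{KL}(\rho_T\,\|\,\pi)\le e^{-LT}\,\mathsf{KL}(\rho_0\,\|\,\pi)+\frac{13L^2}{8\alpha\tau}\,e^{-\alpha T}w_0^2+\frac{4L\delta^2}{\alpha^2\tau},
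$$
and $13/8\le2$. ∎

### D.4 Proof of Corollary 7 (Average Particle and Iteration Complexity)

The first claim holds because KL divergence is convex, and is superadditive over marginals when the reference law is a product.

**(1) The equilibrium.** Let $Z\sim\bar\nu$ and $g=\tau\nabla\log\bar\nu$. By (4), the independence of the two components of $Z$, and integration by parts,
$$
\alpha\|Z-z^*\|^2\le-\mathbb E\langle F(Z),Z-z^*\rangle=-\mathbb E\langle g(Z),Z-z^*\rangle=2\tau d.
$$
In particular, $\sigma^2\le2\tau d/\alpha$. Integration by parts also gives $\|g(Z)\|^2=-\tau\,\mathbb E[\nabla\cdot g(Z)]\le2\tau dL$.

**(2) The initialization.** Put $\gamma=\mathcal N(m,\frac\tau LI)$ and $R=\kappa\sqrt{\tau d/\alpha}$. The triangle inequality and the $L$-Lipschitz property of $g$ give
$$
\begin{aligned}
W_2(\gamma,\bar\nu)&\le\sqrt{2\tau d/L}+R+\sqrt{2\tau d/\alpha}\le4R,\\
\tau\sqrt{\mathsf{FI}(\gamma\,\|\,\bar\nu)}&\le\sqrt{2\tau dL}+\|g(Z)\|+L\,W_2(\gamma,\bar\nu)\le7LR.
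\end{aligned}
$$
By (F3), $\mathsf{KL}(\gamma\,\|\,\bar\nu)+\frac{2L^2}{\alpha\tau}W_2(\gamma,\bar\nu)^2\le(\frac{49}2+32)\,d\kappa^4\le57d\kappa^4$.

**(3) Conclusion.** Both $\mathsf{KL}$ and $W_2^2$ are additive over products. Theorem 4 therefore yields
$$
\mathsf{KL}(\rho_{k\eta}^{\mathrm{avg}}\,\|\,\bar\nu)\le57d\kappa^4e^{-\alpha\eta k}+\frac{16d\kappa^3}N+32\alpha\eta d\kappa^3.
$$
Under the stated conditions, each of the three terms is at most $\varepsilon/3$. ∎
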